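# The Neural Race from Random Weights: A Reduction for Every Gated Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural race reduction explains learning in gated deep linear networks by splitting it into independent modes. It assumes mutually diagonalizable data and weights that start aligned with the data. We prove a reduction from independent Gaussian weights for every architecture graph, gating scheme, dataset and initialization scale. Variances may be equal in layered networks, and are scaled down on skip connections. At width $n$, the network stays within $O(n^{-1/2})$ of an explicit direct sum of deterministic networks, one per mode, for all time. The proof rests on a volume argument showing that hidden pathways never become linearly dependent, which also gives exponential convergence to a global minimum. For parallel pathways, the race reduces to one scalar equation per pathway and mode. Finally, we show that the width needed for the reduction can grow exponentially in the inverse initialization scale.

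## 1. Introduction

Gated deep linear networks (GDLNs) are a tractable model of how architecture shapes learning. Saxe, Sodhani and Lewallen (2022) showed that their dynamics split exactly into independent modes under two assumptions: the pathway statistics share singular vectors, and the initial weights are diagonal in those vectors. They supported the use of the reduction for random weights by simulation. Later work on ReLU networks keeps both assumptions (Jarvis et al., 2025).

Random weights raise a difficulty at long times. In a wide network the modes start almost orthogonal, but a trajectory that lingers near a saddle amplifies their overlaps. A theorem covering all of training must therefore show that no architecture and no dataset can make the network stall.

Our contributions are as follows. (i) We prove a reduction from random weights that holds on every graph and for all time, with the optimal rate in the width (Theorem 1). (ii) We show that pathways remain quantitatively independent during training, so that the network reaches a global minimum (Theorem 2). (iii) We determine the outcome of the race between parallel pathways (Corollary 3). (iv) We prove that an exponential width requirement cannot be avoided (Theorem 4).

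## 2. Gated Deep Linear Network Framework

Let $\Gamma$ be a finite directed acyclic graph without isolated nodes. Parallel edges are allowed. An edge $e$ has source $s(e)$, target $t(e)$ and weight matrix $W_e$. Input and output nodes have fixed dimensions, and hidden nodes have width $n$.

A *pathway* is a path from an input node to an output node, and $L$ is the greatest length of a pathway. Let $\mathcal P(e)$ be the pathways through $e$, and $\mathcal T(v)$ the paths from an input node to $v$. We write $W_p$ and $g_p$ for the products of the weights and gates along $p$. The parts of $p$ before and after $e$ are $\bar s(p,e)$ and $\bar t(p,e)$. Gates belong to the data, and the loss is

$$\mathcal L=\frac12\Big\langle\sum_{v\text{ output}}\Big|y_v-\sum_{p\in\mathcal T(v)}g_pW_px_{s(p)}\Big|^2\Big\rangle .$$

We assume only that $y_v$ and $g_px_{s(p)}$ have finite second moments. Let $\mathcal L_*$ be the minimum of the loss when the matrices $W_p$ are treated as free variables.

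**Initialization.** All initial weights are independent. Those on edge $e$ are $N(0,\sigma_e^2/n)$, where $\sigma_e^2=\sigma^2/\beta_e$, the scale $\sigma>0$ is arbitrary, and the $\beta_e>0$ are fixed. We require a function $\ell$ on hidden nodes such that

$$\beta_e=\ell(t(e))-\ell(s(e))\quad\text{for every edge between hidden nodes.}\tag{1}$$

In a layered network we may take $\beta_e=1$, which is the Xavier scaling for wide layers. Every acyclic graph admits (1): assign increasing levels to the nodes, and give an edge spanning $k$ levels variance $\sigma^2/(kn)$.

Throughout, $\omega=\sigma+1/\sigma$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. Constants $c,C>0$ may depend on the graph, the input and output dimensions, $\beta$ and the data. They never depend on $n$, $\sigma$ or time.

## 3. Gradient Flow Dynamics and Reduction

Put $\Sigma^{yx}(p)=\langle g_py_{t(p)}x_{s(p)}^\top\rangle$ and $\Sigma^x(j,p)=\langle g_jg_px_{s(j)}x_{s(p)}^\top\rangle$. Gradient flow is

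$$\dot W_e=\sum_{p\in\mathcal P(e)}W_{\bar t(p,e)}^\top\,\mathcal E(p)\,W_{\bar s(p,e)}^\top,\qquad \mathcal E(p)=\Sigma^{yx}(p)-\sum_{j\in\mathcal T(t(p))}W_j\Sigma^x(j,p).\tag{2}$$

A *decomposition into modes* is an orthogonal splitting of each input and output space, indexed by $\alpha$, that makes the statistics in (2) block diagonal. Summands may be zero. We call the blocks $S^\alpha(p)$ and $D^\alpha(j,p)$, and use orthonormal coordinates adapted to them.

Mutual diagonalizability is the case of scalar blocks. Here blocks may have any size. Every dataset therefore qualifies, although unstructured data may have only one mode.

### 3.1. The unfolded network

The original reduction gives each mode one unit per hidden node. Random weights supply more directions, because a signal passed back and forth through random matrices keeps acquiring new components. We give each such component its own unit.

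A *root* at a hidden node $v$ is a pair $(e,i)$, where $e$ joins $v$ to an input or output node and $i$ is a coordinate of that node. A *step* $a$ traverses an edge between hidden nodes in either direction, and $\bar a$ is its reverse. A *word* $w$ is a root followed by a walk of $|w|\ge0$ steps, with backtracking allowed. We write $aw$ for $w$ followed by $a$.

Replace hidden layer $v$ by the $\ell^2$ space $\mathcal H_v$ on the words ending at $v$. The operator $Z_e$ has entry $\sigma_e$

- between the coordinate $i$ and the root $(e,i)$, and
- between $w$ and $aw$, whenever $a$ traverses $e$.

All other entries are zero, so $\|Z_e\|\le2\sigma_e$. Each word inherits the mode of its root, and hence $Z_e=\bigoplus_\alpha Z_e^\alpha$.

The *unfolded network* of mode $\alpha$ starts from $B_e^\alpha(0)=Z_e^\alpha$ and follows

$$\dot B^\alpha_e=\sum_{p\in\mathcal P(e)}B^{\alpha\top}_{\bar t(p,e)}\Big[S^\alpha(p)-\sum_{j\in\mathcal T(t(p))}B^\alpha_jD^\alpha(j,p)\Big]B^{\alpha\top}_{\bar s(p,e)}.\tag{3}$$

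This is the race equation of Saxe et al. on the unfolded units. It involves no width, no randomness and no other mode.

### 3.2. Reduction from random initial conditions

**Theorem 1.** *Fix a graph, a dataset with gates, a decomposition into modes, and $\beta$ satisfying (1). For every $\sigma>0$, width $n$ and $0<\epsilon\le1$, with probability at least $1-\exp(\omega^C)/(n\epsilon^2)$, every pathway $p$ and edge $e$ satisfy*

$$\sup_{t\ge0}\Big\|W_p(t)-\bigoplus_\alpha B_p^\alpha(t)\Big\|\le\epsilon,$$

$$\sup_{t\ge0}\Big|W_e(t)-W_e(0)-\sum_\alpha R^\alpha_{t(e)}\big[B_e^\alpha(t)-Z_e^\alpha\big]R^{\alpha\top}_{s(e)}\Big|\le\epsilon .$$

*Here the $R_v^\alpha$ are time-independent partial isometries whose ranges are orthogonal for different $\alpha$. At input and output nodes they are the inclusions of the modes.*

*The direct sum $B$ of the unfolded networks converges to a point with loss $\mathcal L_*$. Entries of $B_e(t)-Z_e$ involving a word of length $k$ have size at most $2^{-k}\exp(\omega^C)$ at all times.*

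The theorem includes untrained pathways, so (3) also determines zero-shot behavior. Two features of the statement cannot be improved.

**The rate.** At time zero, $B_p=0$, while $W_p$ has entries of order $n^{-1/2}$.

**The extra units.** Take two scalar inputs and two scalar outputs, all joined through one hidden edge. Train the four routes toward the $2\times2$ identity matrix. With one unit per hidden node, the matrix of routes has rank at most one and cannot approach the target. The random network does reach it, by the next theorem.

### 3.3. Pathways do not collapse

For a non-output node $v$, let $H_v(W)=[W_q]_{q\in\mathcal T(v)}$ collect the incoming path matrices side by side, with $H_v=I$ at inputs. Its number of columns $d_v$ is independent of $n$. Let $m(W)$ be the least singular value among all the $H_v(W)$.

**Theorem 2.** *There is $\delta>0$, independent of the data, $\sigma$ and $n$, such that if $n\ge\omega^C$, then with probability at least $1-e^{-cn}$,*

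$$m(W(t)/\sigma)>\delta\quad\text{for all }t\ge0 .$$

*On this event the weights converge, and*

$$\mathcal L(t)-\mathcal L_*\le e^{-2\lambda t}\big(\mathcal L(0)-\mathcal L_*\big),\qquad\lambda=c\min(1,\sigma)^{2L-2}.$$

The reason is geometric. Making two pathways nearly dependent requires squeezing on the order of $n$ directions in weight space. Gradient flow contracts volume at a rate independent of $n$, so it would have to gain volume elsewhere. Growing weights could provide that volume, but the conservation laws cancel the gain. Lemma 6 makes this precise.

## 4. Applications and Consequences

### 4.1. Neural race dynamics: Which pathways win

Suppose each hidden node has one incoming and one outgoing edge, all pathways have length $L\ge2$, and $\beta_e=1$. Gates may overlap arbitrarily. Fix a scalar mode and write $b_p=B_p^\alpha$.

**Corollary 3.** *There is an odd increasing bijection $\phi:(-\xi_*,\xi_*)\to\mathbb R$, depending only on $L$, such that at every scale*

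$$b_p=\sigma^L\phi(\xi_p),\qquad\dot\xi_p=\sigma^{L-2}\Big[S(p)-\sum_{j\in\mathcal T(t(p))}b_jD(j,p)\Big],\qquad\xi_p(0)=0.\tag{4}$$

*For $L=2$, $\phi(\xi)=\sinh2\xi$. For $L\ge3$, $\xi_*$ is finite. In both cases $\phi'\sim L|\phi|^{2-2/L}$ as $|\phi|\to\infty$. As $\sigma\to0$, the final vectors $b(\infty)$ stay bounded, and each limit point minimizes $\sum_p|b_p|$ among the minimizers of the loss.*

When $|b_p|\gg\sigma^L$, equation (4) gives $\dot b_p=(1+o(1))L|b_p|^{2-2/L}\mathcal E(p)$. This is the original reduction with balanced weights.

The corollary also gives a bias toward sharing. Take one input node, one output node, and binary gates independent of $(x,y)$. Suppose one pathway is always open and every other is open with probability below one. In a mode with positive input variance and regression coefficient $b_*$, every minimizer satisfies $\sum_pg_pb_p=b_*$ almost surely. Averaging gives $\sum_p|b_p|\ge|b_*|$, with equality only when the shared pathway carries everything. That pathway therefore wins as $n\to\infty$ and then $\sigma\to0$.

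### 4.2. Impact of initialization

Theorem 2 needs width polynomial in $1/\sigma$, whereas Theorem 1 needs exponential width. This gap is real.

Consider the two-hidden-layer routing network with two scalar inputs, two scalar outputs and $\beta_e=1$. Its routes form the matrix $F_{ij}=u_i^\top Wv_j$. Open route $1\to1$ with probability $8/9$, and route $2\to2$ otherwise. On the open route take $y=x$ with $x^2=9/8$, and give the other output target zero. Then

$$\mathcal L=\tfrac12(F_{11}-1)^2+\tfrac1{16}(F_{22}-1)^2.\tag{5}$$

Let $\bar F(t)$ be the prediction of (3).

**Theorem 4.** *There are $\epsilon,c>0$ such that, for the loss (5),*

$$\lim_{\sigma\to0}\ \sup_{1\le n\le e^{c/\sigma}}\ \Pr\Big(\sup_{t\ge0}\|F(t)-\bar F(t)\|\le\epsilon\Big)=0 .$$

In the unfolded network, the second task waits for a time of order $1/\sigma$ after the first is learned. At finite width, its small overlap with the first task's hidden direction grows exponentially during that wait.

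## 5. Related Work

**Mode reductions.** Decoupled solutions go back to Saxe et al. (2014). They were extended to gated graphs by Saxe et al. (2022) and applied to ReLU networks by Jarvis et al. (2025). Shi et al. (2022) study diagonal dynamics for wide parallel pathways. Yang et al. (2026) solve the dynamics of abstraction under a symmetry assumption on the data and the initial kernel.

**Wide limits.** The closest work is Chizat et al. (2022). For an ungated three-layer chain with one output, they identify a deterministic limit network and prove that its gradient flow converges exponentially. They bound the mean squared finite-width error by $O(n^{-1+\epsilon})$ after a fixed number of steps, and sketch the case of deeper chains. On a chain, our $Z$ is their initial operator. Such operators come from free probability (Voiculescu, 1991).

Tensor programs (Yang and Hu, 2020) and mean field theory (Bordelon and Pehlevan, 2022, 2025) also describe wide limits over bounded horizons. What we add is control for all time on arbitrary gated graphs, at the optimal rate, together with the lower bound on width. Our embedding combines bidiagonal matrix models (Dumitriu and Edelman, 2002) with Gaussian conditioning (Bayati and Montanari, 2011).

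**Convergence and implicit bias.** Du and Hu (2019) treat wide chains in the lazy regime, and Zhang and Peyré (2026) treat two-layer linear networks. Chen et al. (2025) prove independence of features in infinitely wide nonlinear networks, and deduce optimality provided that training converges. The conservation laws we use are those of Arora et al. (2018) and Du et al. (2018). Harel et al. (2025) compare the laws of trained and initial weights for Langevin dynamics; see also Tsipory et al. (2026). Our comparison concerns a flow without noise. The $\ell_1$ argument in Corollary 3 follows Woodworth et al. (2020).

## 6. Conclusion

Wide gated linear networks learn their modes independently from random weights, on every graph and throughout training. Each mode generally needs several hidden directions, and small initialization can demand exponential width. We have not determined the best exponent $C$ in Theorem 1, or whether condition (1) can be dropped for graphs with skip connections.

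## A. Gradient flow identities

The loss is a nonnegative quadratic in $F=(W_p)_p$. Thus $\mathcal L=\mathcal L_*+\frac12|r|^2$, where $r=\mathcal AF-y_*$ for a fixed surjective linear map $\mathcal A$ and vector $y_*$. With $J=\partial F/\partial W$ and $K=\mathcal AJJ^\top\mathcal A^\top$,

$$\mathcal E=-\mathcal A^\top r,\qquad\dot r=-Kr,\qquad|\dot W|^2=\langle r,Kr\rangle .$$

A *leg* is a matrix $W_q$ for a path $q$ starting at an input, or $W_q^\top$ for a path ending at an output. Empty paths are allowed. By (2), $K$ is a fixed quadratic function of the inner products between columns of legs at the same node.

Let $e$ be an edge from $v$ to an output node. The $e$-component of $J^\top(G_p)_p$ is $[G_p]_{p\in\mathcal P(e)}H_v^\top$. Every pathway has exactly one such edge, so

$$m(W/\sigma)\ge\delta\quad\Longrightarrow\quad K\succeq\lambda I,\qquad\lambda=c\,\delta^2\min(1,\sigma)^{2L-2}.\tag{6}$$

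If $K\succeq\lambda I$ on $[0,\tau]$, then $\frac d{dt}|r|$ is at most both $-\lambda|r|$ and $-\sqrt\lambda\,|\dot W|$. Hence, for $t\le\tau$,

$$|r(t)|\le e^{-\lambda t}|r(0)|,\qquad\int_0^\tau|\dot W|\,dt\le|r(0)|/\sqrt\lambda.\tag{7}$$

Solutions exist for all positive time, because $|W(t)-W(0)|^2\le t\mathcal L(0)$.

These facts also hold for the flow (2) started at $Z$, which has a polynomial vector field on the Hilbert–Schmidt perturbations of $Z$. That field preserves block diagonal weights. By uniqueness, its solution is $B=\bigoplus_\alpha B^\alpha$. We denote its residual and kernel by $\bar r$ and $\bar K$.

At a hidden node $v$, equation (2) gives $\sum_{t(e)=v}\dot W_eW_e^\top=\sum_{s(e)=v}W_e^\top\dot W_e$. Therefore

$$\mu_v=\sum_{t(e)=v}W_eW_e^\top-\sum_{s(e)=v}W_e^\top W_e$$

is conserved. Finally, $F$ is affine in each individual weight, so its Laplacian vanishes. At finite width this gives

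$$\operatorname{div}(-\nabla\mathcal L)=-\operatorname{tr}K.\tag{8}$$

## B. Non-collapse: Proof of Theorem 2

The next two lemmas concern weights at scale $\sigma=1$, and their constants do not depend on the data. We assume $n\ge2d_v+2$ for all hidden $v$.

Let $\gamma$ be the density of the initial weights. Call $W$ *typical* if $\|W_e\|\le3\beta_e^{-1/2}$ for every $e$. A standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). So for large $n$ the initial weights are typical with probability at least $1-Ce^{-n/2}$. Fix $M$ such that typical weights have $\|\mu_v\|\le M$.

Suppose $m(W)>0$. Set $Q_v=I$ at inputs, with $Q_v^\perp$ empty. In topological order, define

$$X_e=W_eQ_{s(e)},\qquad Y_e=W_eQ^\perp_{s(e)},$$

and at hidden nodes

$$A_v=[X_e]_{t(e)=v},\qquad G_v=A_v^\top A_v,\qquad Q_v=A_vG_v^{-1/2}.$$

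Here $Q_v^\perp$ is a measurable orthonormal completion of $Q_v$. Thus $Q_v$ spans the range of $H_v$, and

$$H_v=A_v\operatorname{diag}\big(Q_{s(e)}^\top H_{s(e)}\big)_{t(e)=v}.\tag{9}$$

Also put

$$O_v=\sum_{s(e)=v}X_e^\top X_e,\qquad E_v=\sum_{s(e)=v}Y_e^\top X_e,\qquad\mathcal N(W)=\sum_e\beta_e|X_e|^2 .$$

**Lemma 5.** *If $m(W)>0$ and all $\|\mu_v\|\le M$, then $\|Y_e\|$, $|E_v|$ and $\|O_v-G_v\|$ are at most $C$. If moreover $W'$ is typical and has the same $\mu_v$ as $W$, then*

$$\gamma(W')\le C^ne^{n\mathcal N(W)/2}\gamma(W).$$

*Proof.* We have $\sum_{t(e)=v}W_eW_e^\top=A_vA_v^\top+\sum_{t(e)=v}Y_eY_e^\top$. In the basis $(Q_v,Q_v^\perp)$, the definition of $\mu_v$ therefore gives

$$\left\|\begin{pmatrix}O_v-G_v&E_v^\top\\E_v&\sum_{s(e)=v}Y_e^\top Y_e\end{pmatrix}\right\|\le M+\sum_{t(e)=v}\|Y_e\|^2 .$$

The matrices $Y_e$ on edges leaving inputs are empty, and $E_v$ has $d_v$ columns. Induction along the graph proves the first claim.

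Put $x_e=|Y_e|^2-|W_e'|^2$. Then

$$\frac2n\log\frac{\gamma(W')}{\gamma(W)}=\mathcal N(W)+\sum_e\beta_ex_e .$$

If $e$ touches an input or output, both matrices in $x_e$ have bounded rank and norm, so $x_e=O(1)$. At a hidden node, equality of the traces of $\mu_v$ gives

$$\sum_{t(e)=v}x_e-\sum_{s(e)=v}x_e=\operatorname{tr}(O_v-G_v)=O(1).$$

Multiply by $\ell(v)$ and sum over $v$. By (1), we obtain $\sum_e\beta_ex_e=O(1)$. ∎

**Lemma 6.** *Let $\rho\ge2$ and $0<\epsilon<1$. Let $\Omega$ be the set where all $\|\mu_v\|\le M$, all $\|W_e\|\le\rho$, and $0<m(W)\le\epsilon$. Then*

$$\int_\Omega e^{n\mathcal N/2}\,\gamma\,dW\le\rho^C\,C^n\,\epsilon^{n/(2L)} .$$

The essential point is that the exponent of $\rho$ does not grow with $n$.

*Proof.* Order the edges by the topological position of their sources. The basis $(Q_{s(e)},Q_{s(e)}^\perp)$ depends only on earlier edges. By rotation invariance, under $\gamma$ all entries of all $X_e$ and $Y_e$ are independent, with law $N(0,1/(\beta_en))$.

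On $\Omega$ we have $\|X_e\|\le\rho$ and the bounds of Lemma 5. By (9), we also have $s_{\min}(A_v)\le\epsilon^{1/L}$ at some hidden node.

Fix $X$ satisfying the conditions that involve only $X$, and integrate over $Y$. The matrices $E_v$ are conditionally independent. Each has $n-d_v$ independent centered Gaussian rows with covariance $O_v'/n$, where $O_v'=\sum_{s(e)=v}X_e^\top X_e/\beta_e$. Since $\|O_v-G_v\|\le C$, we have $I+O_v'\succeq c(I+G_v)$. Thus

$$\begin{aligned}\Pr\big(|E_v|\le C\mid X\big)&\le C^n\,\mathbb E\big[e^{-n|E_v|^2/2}\mid X\big]\\&=C^n\det(I+O_v')^{-(n-d_v)/2}\le C^n\det(I+G_v)^{-(n-d_v)/2}.\end{aligned}$$

Now integrate over $X$, dropping the condition on $O_v-G_v$. The factor $e^{n\mathcal N/2}$ cancels the exponential in the density of $X$. After a union bound over the node with a small singular value, the integral factors over nodes. Edges into outputs have boundedly many entries in $X$, and contribute at most $(n\rho)^C$.

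At a hidden node write $d=d_v$. The image of Lebesgue measure under $A\mapsto G=A^\top A$ has density

$$\pi^{nd/2}\,\Gamma_d(n/2)^{-1}(\det G)^{(n-d-1)/2},$$

where $\Gamma_d$ is the multivariate gamma function (Muirhead, 1982, §2.1). By Stirling's formula, its constant times the Gaussian normalization of $A_v$ is at most $C^n$. The node therefore contributes at most

$$C^n\int_{0\prec G\preceq C\rho^2I}\Big(\frac{\det G}{\det(I+G)}\Big)^{(n-d-1)/2}dG .$$

The domain has volume at most $\rho^C$, and the integrand is at most one. At the distinguished node we integrate only where $\lambda_{\min}(G)\le\epsilon^{2/L}$. There the integrand is at most $\epsilon^{(n-d-1)/L}\le\epsilon^{n/(2L)}$. ∎

*Proof of Theorem 2.* Let $C_1^n$ be the product of the factors $C^n$ in the two lemmas. Choose $\delta<1/2$ with $C_1(2\delta)^{1/(2L)}\le e^{-2}$. This choice is independent of the data.

Let $\hat W=W/\sigma$ start at a typical point, and let $\tau$ be the first time at which $m(\hat W)\le\delta$. By (6) and (7), up to time $\tau$,

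$$\|\hat W_e\|\le\rho:=\omega^C,\qquad\operatorname{tr}K\le\omega^C,\qquad\Big|\frac d{dt}m(\hat W)\Big|\le\omega^Ce^{-\lambda t}\ \text{ a.e.}$$

Since $\lambda\ge\omega^{-C}$, there is a deterministic grid of at most $\omega^C$ times in $[0,\omega^C]$, containing zero, with the following property. If $\tau<\infty$, then $m(\hat W(t_j))\le2\delta$ at the last grid time $t_j\le\tau$.

Let $\mathcal S_j$ be the typical initial points with $m>0$ for which $t_j\le\tau$ and $m(\hat W(t_j))\le2\delta$. The time-$t_j$ flow maps $\mathcal S_j$ injectively into $\Omega$, with $\epsilon=2\delta$. By Liouville's formula and (8), its Jacobian determinant on $\mathcal S_j$ is at least $\exp(-\omega^C)$. Changing variables and using both lemmas,

$$\int_{\mathcal S_j}\gamma\le\exp(\omega^C)\,\rho^C\,C_1^n\,(2\delta)^{n/(2L)}\le\exp(\omega^C-2n).$$

Sum over the grid and add the probability of an atypical start. For $n\ge\omega^C$, with probability at least $1-e^{-cn}$, the start is typical and $\tau=\infty$. Equation (7) gives the remaining claims. ∎

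## C. The reduction: Proof of Theorem 1

We may assume $n\ge\omega^C$, since the probability bound is otherwise vacuous. List all words in order of length, and let $\#w$ be the position of $w$. Choose $b\ge2$ with $\#w\le b^{|w|+1}$. Let $\Lambda$ multiply the coordinate $w$ by $(2b)^{|w|}$. At inputs and outputs, set $\Lambda=R_v=I$.

**Lemma 7.** *There are maps $R_v:\mathcal H_v\to\mathbb R^n$, sending the coordinate vectors to orthonormal vectors or to zero, and a random variable $\eta$ with $\mathbb E\eta^2\le\omega^C/n$, such that each of*

$$\big(W_e(0)R_{s(e)}-R_{t(e)}Z_e\big)\Lambda^{-1},\quad\big(W_e(0)^\top R_{t(e)}-R_{s(e)}Z_e^\top\big)\Lambda^{-1},\quad\big(R_v^\top R_v-I\big)\Lambda^{-1}$$

*has norm at most $\eta$.*

*Proof.* For a step $a$ along $e$, let $U_a$ be $W_e(0)/\sigma_e$ or its transpose, according to the direction. We define vectors $y_x,q_x$ in the order of the list.

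For a root $x=(e,i)$, let $y_x$ be the corresponding column or row of $W_e(0)/\sigma_e$. For $x=aw$, let $y_x=U_aq_w$. If $\#x\le n$, obtain the unit vector $q_x$ from $y_x$ by Gram–Schmidt against the earlier $q$'s at the same node. Otherwise set $q_x=0$. The $q_x$ at node $v$ are the columns of $R_v$.

We use the following conditioning fact. If a matrix with i.i.d. centered Gaussian entries is multiplied on either side by adaptively chosen vectors, then, given the results, its compression to the orthogonal complements of those vectors is still i.i.d. Gaussian with the same variance.

Let $x=aw$ with $\#x\le n$. The vector $q_w$ is orthogonal to all vectors previously multiplied by $U_a$. So, given the past, $y_x$ is Gaussian with covariance $I/n$ on the orthogonal complement of $\{q_u:\bar au\text{ precedes }x\}$. Its coefficients $\langle y_x,q_u\rangle$, for $u$ at the same node, are as follows.

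1. If $u$ comes after $x$, the coefficient is zero.
2. If $u=x$, it has the law of $\chi_{n-k}/\sqrt n$ for some $k<\#x$.
3. If $u$ precedes $x$ and $\bar au$ does not, it is $N(0,1/n)$.
4. If $\bar au$ precedes $x$, it equals $\langle y_{\bar au},q_w\rangle$. Since $aw$ does not precede $\bar au$, this coefficient falls under cases 1–3. It falls under case 2 exactly when $w=\bar au$.

For a root, the coefficients on earlier vectors are all $N(0,1/n)$, and cases 1 and 2 are unchanged.

Define $\varepsilon_x=y_x-q_x-q_u$ if $x=a\bar au$, and $\varepsilon_x=y_x-q_x$ otherwise. Since $\mathbb E(\chi_{n-k}/\sqrt n-1)^2\le(k+2)/n$, we get

$$\mathbb E|\varepsilon_x|^2\le C\,\#x/n .$$

This also holds when $\#x>n$, because $|\varepsilon_{aw}|\le\|U_a\|+2$. Hence $\mathbb E\sum_x(2b)^{-2|x|}|\varepsilon_x|^2\le C/n$.

On edges between hidden nodes, the first two operators in the lemma have columns $\sigma_e(2b)^{-|w|}\varepsilon_{aw}$, so this bounds their Frobenius norms. The third operator has norm at most $b/n$.

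On an edge from an input to a hidden node, $W_e(0)-R_{t(e)}Z_e$ has columns $\sigma_e\varepsilon_{(e,i)}$. The second bound follows by transposing, multiplying by $R_{t(e)}$ and using the third. Edges from hidden nodes to outputs are symmetric. On a direct input–output edge, $Z_e=0$ and $\mathbb E|W_e(0)|^2\le C\sigma^2/n$. ∎

Put $\Delta_e=B_e-Z_e$ and

$$\mathcal D(t)=\sum_e\big|W_e(t)-W_e(0)-R_{t(e)}\Delta_e(t)R_{s(e)}^\top\big| .$$

**Lemma 8.** *Let $\rho\ge\omega$. Suppose that $\|W_e\|,\|B_e\|\le\rho$ and $K\succeq I/\rho$ on $[0,T]$, and that $\int_0^T|\bar r|\le\rho$. Then on $[0,T]$,*

$$\|\Lambda\Delta_e\|+\|\Lambda\Delta_e^\top\|\le\exp(\rho^C),\qquad\mathcal D+\|W_p-B_p\|+\|K-\bar K\|\le\eta\exp(\rho^C).$$

*Proof.* Write $P$ for factors of the form $\rho^C$. Let $\Theta=\max_e(\|\Lambda\Delta_e\|+\|\Lambda\Delta_e^\top\|)$, and let $\Xi$ be the maximum of $\|\Lambda h\|$ over the legs $h$ of $B$.

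The operator $Z_e$ changes word length by at most one, so

$$\|\Lambda B_eh\|\le4b\sigma_e\|\Lambda h\|+\Theta\|h\|,$$

and likewise for $B_e^\top$. Induction along paths gives $\Xi\le P(1+\Theta)$. Equation (2) gives $\Theta(t)\le P\int_0^t|\bar r|\,\Xi$. By Grönwall's inequality, $\Theta,\Xi\le\exp(\rho^C)$. To justify finiteness, first run this argument with $|w|$ replaced by $\min(|w|,k)$ in $\Lambda$, and then let $k\to\infty$.

By Lemma 7,

$$\big\|(W_eR_{s(e)}-R_{t(e)}B_e)h\big\|\le\mathcal D\|h\|+P\eta\|\Lambda h\|,$$

and likewise for transposes. Set $\eta'=\eta\sup_{[0,T]}\Xi$. By induction, each leg of $W$ is within $P(\mathcal D+\eta')$ of $R_vh$, where $h$ is the corresponding leg of $B$. Using also the third bound of Lemma 7 for inner products of legs,

$$\|W_p-B_p\|+\|K-\bar K\|\le P(\mathcal D+\eta').\tag{10}$$

Now subtract the equations for the weights, and use $\frac d{dt}(r-\bar r)=-K(r-\bar r)-(K-\bar K)\bar r$. Almost everywhere,

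$$\dot{\mathcal D}\le P|r-\bar r|+P|\bar r|(\mathcal D+\eta'),\qquad\frac d{dt}|r-\bar r|\le-\frac{|r-\bar r|}\rho+P|\bar r|(\mathcal D+\eta').$$

With this $P$, the function $V=\mathcal D+\eta'+\rho P|r-\bar r|$ satisfies $\dot V\le\rho^C|\bar r|V$. By (10), $V(0)\le\rho^C\eta'$. Grönwall's inequality and (10) finish the proof. ∎

*Proof of Theorem 1.* On the event constructed in the proof of Theorem 2, we have $K\succeq\lambda I$ and $\|W_e\|\le\omega^C$ at all times.

First fix $\sigma$ and $T<\infty$. Lemma 8 applies with some $\rho$ that depends on $T$ and $\sigma$ but not on $n$. For large $n$, that event intersects $\{\eta\le n^{-1/4}\}$. Since $\bar K$ is deterministic, letting $n\to\infty$ gives $\bar K\succeq\lambda I$ on $[0,T]$.

As $T$ was arbitrary, (7) applies to $B$ for all time. Thus $B$ converges to a point with loss $\mathcal L_*$, and both $\sup_t\|B_e\|$ and $\int_0^\infty|\bar r|$ are at most $\omega^C$.

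Lemma 8 now applies with $\rho=\omega^C$ for every $T$. Its first estimate gives the decay in word length. Its second estimate and Markov's inequality for $\eta^2$ give the two approximations, with $R_v^\alpha$ the restriction of $R_v$ to mode $\alpha$. The failure probability $e^{-cn}$ is absorbed by enlarging $C$. ∎

## D. Parallel pathways: Proof of Corollary 3

Take one unfolded pathway at $\sigma=1$. Run gradient ascent on the scalar $B_L\cdots B_1$ from $Z$, with time variable $\xi$. Let $\phi(\xi)$ be the value of this scalar on the maximal interval of existence.

We have $\phi(0)=0$ and $\phi'(0)=L$. The derivative $\phi'$ is the squared gradient norm, and it stays positive because a nonconstant solution cannot reach an equilibrium. Negating $B_1$ exchanges ascent and descent. On $Z$, this negation is undone by negating all words with the input root. Hence $\phi$ is odd. For $L=2$ the equations are linear and give $\phi=\sinh2\xi$.

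Both $|B_1|^2$ and $|B_L|^2$ start at one and have derivative $2\phi$. Call their common value $N\ge1$. Conservation gives $B_{k+1}^\top B_{k+1}=B_kB_k^\top+O(1)$, so $\|B_k\|^2\le N+C$. Substituting repeatedly gives $|B_k\cdots B_1|^2=N^k+O(N^{k-1})$, and the same holds from the output side. Therefore

$$\phi^2=N^L+O(N^{L-1}),\qquad\phi'=LN^{L-1}+O(N^{L-2}).$$

The function $\phi$ is unbounded. Indeed, if $\xi_*=\infty$, then $N'=2\phi$ forces $N\to\infty$. If $\xi_*<\infty$ and $\phi$ were bounded, the trajectory would have finite length and could be extended. It follows that $\phi'\sim L|\phi|^{2-2/L}$, and that $\xi_*=\int_0^\infty d\phi/\phi'$ is finite for $L\ge3$.

In (3), each pathway follows this ascent field multiplied by the scalar $\mathcal E(p)$. Rescaling the weights and changing time gives (4).

By Theorem 1, $b(\infty)$ minimizes the loss of its mode. The vector $\mathcal E$ is orthogonal to the difference of any two minimizers, and so is $\xi$. This is the optimality condition for $b(\infty)$ to minimize $\sum_p\Psi_\sigma(b_p)$ among them, where

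$$\Psi_\sigma(z)=\int_0^z\frac{\phi^{-1}(u/\sigma^L)}{\phi^{-1}(1/\sigma^L)}\,du .$$

These convex functions satisfy $\Psi_\sigma(z)\ge|z|-1$. As $\sigma\to0$, the integrand tends to $\operatorname{sign}u$, so $\Psi_\sigma\to|\cdot|$ locally uniformly. Comparing with any fixed minimizer of the loss proves the last claim. ∎

## E. The width lower bound: Proof of Theorem 4

Here $C$ denotes absolute constants. We choose a small $h>0$, then $\epsilon$, then $c$, and finally let $\sigma\to0$.

**The predicted trajectory.** The two trained routes form two modes, each a chain of length three. By Corollary 3, $\bar F=\operatorname{diag}(b_1,b_2)$, with $\dot\xi_1=\sigma(1-b_1)$ and $\dot\xi_2=\sigma(1-b_2)/8$.

Let $t_0$ and $t_1$ be the times at which $b_1$ reaches $\epsilon$ and $1-\epsilon$. Then $t_0\le2\xi_*/\sigma$. The asymptotics of $\phi'$ bound $t_1-t_0$ in terms of $\epsilon$ alone. Up to time $T=4\xi_*/\sigma$ we have $\xi_2\le\xi_*/2$, so $b_2\le C\sigma^3$. Put $t_2=t_1+h/\sigma$. Then $T-t_2\ge\xi_*/\sigma$.

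**Networks that follow it.** Let $\mathcal S$ be the set of initial weights with all operator norms at most $\sqrt\sigma$ and with $\sup_t\|F-\bar F\|\le\epsilon$. The norm condition fails with probability $o(1)$, uniformly in $n$. It suffices to show $\Pr(\mathcal S)\to0$.

Write $F=UWV$ with $V=[v_1\ v_2]$. On $\mathcal S$, the conservation laws give

$$W^\top W=VV^\top+O(\sigma),\qquad WW^\top=U^\top U+O(\sigma).$$

Hence $F^\top F=(V^\top V)^3+O(\sigma(1+\|V\|^4))$, and similarly for $FF^\top$ and $UU^\top$. All operator norms are therefore at most $C$. Taking cube roots of these $2\times2$ matrices, we find $\kappa=\kappa(\epsilon)>0$, tending to zero with $\epsilon$, such that:

- On $[0,t_0]$, all weights have operator norm at most $\kappa$.
- On $[t_1,T]$, they are within $\kappa$ in operator norm of a point $v_1=a$, $u_1=a'$, $W=a'a^\top$, $u_2=v_2=0$, for time-dependent unit vectors $a,a'$.

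The estimate on $W$ uses $W^\top W=VV^\top+O(\sigma)$ together with $u_1^\top Wv_1\ge1-2\epsilon$.

The comparison point is critical. Its Hessian has exactly one negative eigenvalue, $-1/8$, with eigenvector $(v_2,u_2)=(a,a')/\sqrt2$. At the origin the Hessian is zero. The gradient and Hessian are Lipschitz in operator norm on bounded sets, with constants independent of $n$.

So the Hessian $\mathsf H(t)$ along the trajectory satisfies

$$\int_0^{t_1}\|\mathsf H\|\le C\kappa/\sigma,\qquad\int_0^{t_2}\|\mathsf H\|\le Ch/\sigma,\tag{11}$$

provided $\kappa\le h$. On $[t_1,T]$ it has one eigenvalue $-1/8+O(\kappa)$, and all others are at least $-C\kappa$. The corresponding unit eigenvector $\zeta$ is within $C\kappa$ of the $(u_2,v_2)$ coordinate subspace. The gradient is $O(\kappa)$ there, so $|\dot\zeta|\le C\kappa$.

**An expanding cone.** Let $d(t)$ be either a solution of $\dot d=-\mathsf Hd$, or the difference from another trajectory while $|d|\le\sqrt\kappa$. Let $d_\parallel$ and $d_\perp$ be the lengths of its components along and orthogonal to $\zeta$. On $[t_1,T]$,

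$$\dot d_\parallel\ge d_\parallel/8-C\sqrt\kappa\,|d|,\qquad\dot d_\perp\le C\sqrt\kappa\,|d| .$$

The cone $d_\parallel\ge d_\perp$ is therefore forward invariant. Inside it, $d_\parallel$ grows at rate at least $1/16$. Outside it, $d_\perp$ grows at rate at most $C\sqrt\kappa$. With (11), the derivative $\Phi$ of the time-$t_2$ flow at any point of $\mathcal S$ satisfies

$$\|\Phi\|\ge e^{(h/16-C\kappa)/\sigma}.\tag{12}$$

**Two nearby starts.** Let $z,\tilde z$ be independent initializations. Put

$$\eta=e^{-\xi_*/(16\sigma)},\qquad z'=\sqrt{1-\eta^2}\,z+\eta\tilde z .$$

Let $d$ be the difference of the trajectories from $z'$ and $z$. Since $\mathbb E|z|^2\le5\sigma^2n$, we have $|d(0)|\le2\eta\sqrt n$ except with probability $10\sigma^2$. Assume this bound and $z,z'\in\mathcal S$.

We have $\dot d=-\mathsf Hd+O(|d|^2)$ and $n\le e^{c/\sigma}$. For small $h$ and $c$, Grönwall's inequality and (11) give $|d|<\sqrt\kappa$ on $[0,t_2]$, and

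$$|d(t_2)-\Phi d(0)|\le Ct_2e^{Ch/\sigma}|d(0)|^2\le\eta .$$

There are two cases.

- If $d(t_2)$ is outside the cone, it was outside throughout $[t_1,t_2]$. With (11), this gives $|d(t_2)|\le e^{C\sqrt\kappa/\sigma}|d(0)|$.
- If $d(t_2)$ is inside the cone, then $d_\parallel(t_2)<\eta$. Otherwise $|d|$ would reach $\sqrt\kappa$ inside the cone before time $T$, so that $d_\parallel\ge\sqrt{\kappa/2}$. But both trajectories have $|u_2|,|v_2|\le\kappa$, which forces $d_\parallel\le C\kappa$ at that time. This is impossible for small $\kappa$.

In either case, $|\Phi d(0)|\le3\eta\sqrt n\,e^{C\sqrt\kappa/\sigma}$.

Given $z$, the component of $d(0)$ along a top right singular vector of $\Phi$ is Gaussian with standard deviation $\eta\sigma/\sqrt n$. Bounding its density and using (12),

$$\Pr(z,z'\in\mathcal S)\le10\sigma^2+\frac{3n}\sigma\,e^{(C\sqrt\kappa-h/16)/\sigma}.$$

Choose $\epsilon$ and $c$ so that $C\sqrt\kappa\le h/64$ and $c\le h/64$. The right side then tends to zero, uniformly for $n\le e^{c/\sigma}$.

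Finally, $z$ and $z'$ are Gaussian with positive correlation, so they can be realized as conditionally independent and identically distributed given a common Gaussian vector. Jensen's inequality gives $\Pr(\mathcal S)^2\le\Pr(z,z'\in\mathcal S)\to0$. ∎
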